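# GROUP-FAITHFUL BANZHAF: CORE STABILITY IN CONVEX GAMES AND A TIGHT LOGARITHMIC GUARANTEE IN ALL GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature attributions are often added over groups of features, but sums of Banzhaf values can badly misstate the effect of a group. We show that choosing one masking probability for each of the $d$ features can control all $2^d$ group sums at once. For every convex game, some choice makes the Banzhaf value exactly efficient and places it in the core. For monotone convex games, a stochastic algorithm approximates this guarantee with polynomially many evaluations. For an arbitrary game, some choice predicts every intervention on every group with worst-case error within a factor $O(\log d)$ of the best additive explanation designed for that group alone. This order is optimal among all methods that average marginal contributions over a shared coalition distribution. Weights that depend only on coalition size, including the Shapley weights, can lose a factor $\Omega(\sqrt d)$. Finally, for monotone subadditive games, some normalized Banzhaf value lies in the $O(\log^2 d)$-approximate core. The upper bounds beyond convex games are existence results.

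## 1 INTRODUCTION

Explanations of machine learning models are read at several resolutions. A method scores pixels or tokens, while its user reasons about objects or sentences. The usual way to pass from one to the other is to add the scores within a group. Since the groups are rarely known in advance, an explanation should remain meaningful under all such sums.

Game-theoretic attribution represents a prediction by a set function $v$ and scores each feature by an average of its marginal contributions. The Shapley value comes with two classical guarantees about sums. It is efficient, meaning that its scores add up to the total effect. In a convex game, where features are complements, it also lies in the core: the score of each group is between the effect of inserting that group alone and the effect of deleting it (Shapley, 1971).

The Banzhaf value is the slope of an ordinary regression on independent random masks. This makes it simple to estimate, but it has neither guarantee. Dynamic Banzhaf (Anonymous, n.d.) gives each feature its own masking probability and tunes these probabilities to a criterion chosen by the user. Its authors report improved faithfulness in experiments. Their theorems treat the probabilities as given, which leaves open which criteria tuning can satisfy.

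A small example shows what tuning might do for groups. Consider $v=z_1z_2+z_3z_4z_5$, where $z_i$ indicates that feature $i$ is present. The groups $\{1,2\}$ and $\{3,4,5\}$ each have effect exactly 1. If all features are kept with probability $t$, the groups receive $2t$ and $3t^2$, so no common $t$ is correct for both. Using $1/2$ on the first group and $1/\sqrt3$ on the second repairs both sums. In a general model, however, the interactions overlap, and there are only $d$ probabilities for $2^d$ groups.

We prove that $d$ probabilities are enough: exactly for convex games, and up to an unavoidable logarithmic factor in general. The main results are the following:

- Every convex game has a Dynamic Banzhaf value in its core. We determine the exact range of probabilities needed (Theorem 1) and give an approximation algorithm for monotone convex games (Theorem 4).
- Every game has probabilities in $[1/4,3/4]$ whose worst-case error on every group is within $O(\log d)$ of the best possible for that group (Theorem 2). No shared coalition distribution and no efficient attribution can improve this order (Theorem 5).
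- Every nonzero monotone subadditive game has a normalized Dynamic Banzhaf value in its $O(\log^2 d)$-approximate core (Theorem 3).
- Size-based weights can lose $\Omega(\sqrt d)$ on both of the last two criteria, even when tuned to the game (Theorem 6).

## 2 RELATED WORK

### 2.1 SHAPLEY VALUE-BASED AND CORE-BASED EXPLANATION

The Shapley value underlies SHAP (Lundberg & Lee, 2017), and Beta Shapley (Kwon & Zou, 2022) changes its weights on coalition sizes. Jullum et al. (2021) treat prescribed groups as players, and Yan & Procaccia (2021) advocate attribution by the least core. The closest predecessors of Theorem 1 are the theorem of Shapley (1971) and the results of Monderer et al. (1992) on weighted Shapley values in the core. Those values average marginal vectors of orderings, each of which already belongs to the core of a convex game. Banzhaf values are not defined as such averages, so that argument does not apply to them.

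### 2.2 BANZHAF VALUE-BASED EXPLANATION

Banzhaf values with feature-wise probabilities are the gradients of the multilinear extension of Owen (1972). Marichal & Mathonet (2011) characterize them by weighted least squares, and Carreras & Puente (2013) study them as multinomial probabilistic values. Li & Yu (2023) tune one common probability. Dynamic Banzhaf tunes all $d$, and TreeGrad-Ranker (Li et al., 2026a) averages gradients along an optimization path. We know of no earlier result that places a tuned Banzhaf value in the core of every convex game, or that gives a logarithmic guarantee for all groups.

### 2.3 ADDITIVE APPROXIMATION AND PROOF TECHNIQUES

Chierichetti et al. (2015) and Feige et al. (2017) study uniform approximation of set functions by additive ones. Li et al. (2026b) use the best uniform fit as an attribution. These works concern approximation over the full feature set, whereas we compare each group with its own optimum.

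Our proofs borrow several ideas. Locating a good gradient by penalized maximization goes back to Ekeland (1974) and the mean value inequalities of Clarke & Ledyaev (1994). Exponential penalties are familiar from online routing (Awerbuch et al., 1993). The gap maximized in Theorem 1 was computed for a single monomial by Adams et al. (2019). Theorem 5 builds on the standard set cover integrality gap, which Bhawalkar & Roughgarden (2011) use for subadditive functions. The convergence analysis in Theorem 4 follows Davis & Drusvyatskiy (2019).

## 3 METHOD

### 3.1 DEFINITION

Let $N$ be a set of $d$ features. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $\Delta_iv(T)=v(T\cup i)-v(T\setminus i)$. For $y\in\mathbb R^d$, write $y(S)=\sum_{i\in S}y_i$ and $\|y\|_S=\sum_{i\in S}|y_i|$.

Given masking probabilities $w\in[0,1]^d$, let $T\sim w$ contain each feature $i$ independently with probability $w_i$. The multilinear extension and the Dynamic Banzhaf value are

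$$F(w)=\mathbb E_{T\sim w}\,v(T),\qquad \psi^w_i=\partial_iF(w)=\mathbb E_{T\sim w}\,\Delta_iv(T).\tag{1}$$

A game is *monotone* if every $\Delta_iv(T)$ is nonnegative. It is *convex*, or supermodular, if every $\Delta_iv(T)$ is nondecreasing in $T$. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. A vector $y$ is *efficient* if $y(N)=v(N)$. The *core* is

$$C(v)=\{y:\ v(S)\le y(S)\le v(N)-v(N\setminus S)\ \text{ for all }S\subseteq N\}.\tag{2}$$

Taking $S=N$ shows that core vectors are efficient.

The core of a general game may be empty, so we also need a quantitative criterion. An attribution $y$ predicts that moving from coalition $T'$ to $T$ changes the output by $y(T)-y(T')$. Its worst error over interventions confined to a group $S$, and the best possible such error, are

$$E_S(y)=\max_{T\triangle T'\subseteq S}\big|v(T)-v(T')-y(T)+y(T')\big|,\qquad E_S^*=\min_{b\in\mathbb R^d}E_S(b).\tag{3}$$

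We call $y$ **$\Gamma$-faithful** if $E_S(y)\le\Gamma E_S^*$ for every $S\subseteq N$. The benchmark may use a different explanation for each group, while $y$ must serve them all. In particular, a group that acts almost additively must be explained almost exactly, however nonlinear the rest of the model is.

### 3.2 CORE STABILITY IN CONVEX GAMES

The Lovász extension of $v$ is

$$L(w)=\int_0^1v(\{i:w_i\ge t\})\,dt.\tag{4}$$

It is the expected output when all masks are driven by one shared uniform threshold. The following theorem chooses the probabilities at which this masking differs most from independent masking.

**Theorem 1 (Dynamic Banzhaf in the core).** *Let $v$ be a convex game on $d\ge3$ features, let $\tau=d^{-1/(d-1)}$, and let $B=[1-\tau,\tau]^d$. Every maximizer $w$ of $L-F$ over $B$ satisfies $\psi^w\in C(v)$. This value is efficient and 3-faithful. Neither endpoint of $[1-\tau,\tau]$ can be moved inward, even if only efficiency is required.*

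Appendix A.1 contains the proof. For a convex game, $L$ is concave and its slopes lie in the core. At an interior maximum, the gradient of $F$ must equal one of these slopes. The main step is to show that the same equality holds on the boundary of $B$.

Since $1-\tau\sim(\ln d)/d$, the masks are never exponentially close to deterministic. For $d\le2$, the ordinary Banzhaf value equals the Shapley value and is already in the core. Applying the theorem to $-v$ covers submodular games, with the inequalities in Equation 2 reversed.

The theorem also bears on the objective of Anonymous (n.d.), which approximates deletion effects by sums of attributions. At the probabilities of Theorem 1, these sums are lower bounds on the true deletion effects along every deletion order.

### 3.3 GROUP FAITHFULNESS IN ARBITRARY GAMES

The next theorem makes no assumption about the model.

**Theorem 2 (Simultaneous faithfulness).** *For every game $v$, there is $w\in[1/4,3/4]^d$ such that, for all nonempty $S\subseteq N$,*

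$$E_S(\psi^w)\le\Big(3+48\min\big\{\ln(d+1),\,(2+\ln|S|)^2\big\}\Big)E_S^*.\tag{5}$$

*In particular, $\psi^w$ is $O(\log d)$-faithful.*

The proof is in Appendix A.2. We subtract the best uniform additive fit and maximize the remainder minus a steep penalty for moving each $w_i$ away from $1/2$. At the maximum, no group pays more in penalties than it can change the remainder, since otherwise resetting that group would be an improvement. This comparison applies to all groups at once, and the shape of the penalty converts it into a bound on the gradient. The second term of the minimum makes the guarantee independent of $d$ for groups of bounded size.

### 3.4 THE APPROXIMATE CORE AFTER NORMALIZATION

A nonzero, nonnegative attribution $y$ can be made efficient by rescaling it to $\hat y=v(N)\,y/y(N)$. For a subadditive game, an efficient vector lies in the *$\alpha$-approximate core* if it gives each group $S$ at most $\alpha v(S)$. This is the cost-sharing form of the core.

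**Theorem 3 (Normalized Dynamic Banzhaf).** *Let $v$ be monotone with $v(N)>0$. There is $w\in(0,1)^d$ with $\psi^w(N)>0$ such that, for all $S\subseteq N$,*

$$\hat\psi^w(S)\le33\ln^2(4d)\,\max_T\big[v(T\cup S)-v(T\setminus S)\big].\tag{6}$$

*If $v$ is also subadditive, then $\hat\psi^w$ lies in its $33\ln^2(4d)$-approximate core.*

The proof, in Appendix A.3, lets the center of the penalty slide in log-odds to keep the normalizing sum from being too small. Some monotone subadditive games have no $\alpha$-approximate core for $\alpha<\frac12\log_2(d+1)$ (see Appendix A.5). We do not close the gap between this bound and Equation 6.

### 3.5 CALCULATING THE MASKING PROBABILITIES

For convex games, approximate stationarity of $L-F$ is enough. Start from $w=\frac12\mathbf 1$ and repeat the following steps $K$ times, with $\eta=1/(d\sqrt K)$:

1. Draw $T\sim w$ and evaluate $\Delta v(T)=(\Delta_iv(T))_{i\in N}$.
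2. Insert the features in decreasing order of $w_i$, and let $\mu_i$ be the gain when $i$ is inserted.
3. Replace $w$ by the Euclidean projection of $w+\eta(\mu-\Delta v(T))$ onto $B$.

Return the value $\bar w$ held at the start of a uniformly chosen iteration.

**Theorem 4 (Convergence of calibration).** *Let $v$ be monotone and convex, with $v(N)=1$ and $d\ge3$. Then*

$$\mathbb E\min_{y\in C(v)}\|\psi^{\bar w}-y\|_1\le8d\,K^{-1/4}.\tag{7}$$

*Hence $O(d^5/\epsilon^4)$ evaluations of $v$ give expected distance at most $\epsilon\in(0,1]$ from the core.*

Appendix A.4 gives the proof. The $\ell_1$ distance bounds the violation of every inequality in Equation 2.

The attribution in Theorem 2 cannot be computed in this way for arbitrary black boxes. With polynomially many evaluations, even the error on the single group $N$ can exceed its optimum by a factor $\sqrt d$, up to logarithmic factors (Chierichetti et al., 2015).

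## 4 COMPARISON WITH OTHER WEIGHTING SCHEMES

We compare feature-wise probabilities with two other families. In each case, the weights may be chosen with full knowledge of the game.

### 4.1 ARBITRARY COALITION DISTRIBUTIONS

An attribution has a *shared distribution* if $y_i=\mathbb E_{T\sim P}\Delta_iv(T)$ for all $i$, with one distribution $P$ on subsets of $N$. This allows arbitrarily correlated masks. It includes every average of Dynamic Banzhaf values, and therefore Shapley, Beta Shapley and TreeGrad-Ranker.

**Theorem 5 (The logarithm is necessary).** *For every $d\ge4$, there is a monotone game with the following property. If $y$ is $\Gamma$-faithful and either has a shared distribution or is efficient, then $\Gamma\ge\frac18\log_2d-\frac32$.*

In the game of Appendix A.5, the marginal contributions sum to order $\log d$ at every coalition. Yet there is a family of groups, each with bounded influence, such that every relevant feature belongs to at least half of them. One of these groups must receive too much credit. Thus independent masks attain the optimal order among all shared distributions.

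### 4.2 SIZE-BASED WEIGHTS

An attribution $\phi$ is *size-based* if $\phi_i$ is the expectation of $\Delta_iv(T)$ when a size $k$ is drawn from a distribution common to all features and $T$ is a uniform $k$-subset of $N\setminus i$. Examples are Shapley, Beta Shapley, leave-one-out, and Banzhaf with any common probability.

**Theorem 6 (Size-based weights lose a polynomial factor).** *For every odd $d\ge3$, there are a monotone subadditive game and a group $A$ with $v(A)>0$ such that every size-based $\phi$ satisfies $\hat\phi(A)\ge\frac{\sqrt d}{32}v(A)$. On this game, $\phi$ can be $\Gamma$-faithful only if $\Gamma\ge\frac{\sqrt d}{16}-1$. Conversely, the ordinary Banzhaf value is $(1+\sqrt d)$-faithful in every game.*

The proof is in Appendix A.6. Table 1 collects the results.

Table 1: Best factor $\Gamma$ that each family can guarantee over all games.

| Family | Factor | Source |
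|---|---|---|
| Size-based weights | $\Theta(\sqrt d)$ | Theorem 6 |
| Dynamic Banzhaf | $\Theta(\log d)$ | Theorems 2 and 5 |
| Any shared distribution | $\Theta(\log d)$ | Theorems 2 and 5 |
| Unrestricted vectors | at most 3 | Lemma 3 |

## 5 CONCLUSION

Feature-wise masking probabilities can make sums of Banzhaf values meaningful for all groups at once. In convex games, they recover the efficiency and core stability of the Shapley value. In arbitrary games, they achieve a logarithmic faithfulness factor. This is the best order available to any shared coalition distribution, and it improves on the polynomial factor of size-based weights. The probabilities depend on the game, so these guarantees do not come with linearity in $v$.

Two questions remain open. The optimal factor in Theorem 3 lies between orders $\log d$ and $\log^2d$. It would also be useful to identify further model classes for which the probabilities of Theorem 2 can be found efficiently.

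## A PROOFS

We repeatedly use the following consequence of Equation 3:

$$E_S(y)\le E_S(b)+\|y-b\|_S.\tag{8}$$

### A.1 PROOF FOR THEOREM 1

We need one classical fact. In a convex game, the vector of marginal gains along any ordering lies in the core (Shapley, 1971).

For $y\in C(v)$ and $x\in[0,1]^d$,

$$\langle y,x\rangle=\int_0^1y(\{i:x_i\ge t\})\,dt\ge L(x).\tag{9}$$

Equality holds for the marginal vector of a decreasing ordering of $x$. This gives the familiar formula $L(x)=\min_{y\in C(v)}\langle y,x\rangle$, so $L$ is concave (Lovász, 1983). It also shows that any minimizing $y$ has $y(S)=v(S)$ whenever $S=\{i:x_i\ge t\}$ for a nondegenerate interval of $t\in[0,1]$.

**Lemma 1.** *Let $u$ be a supermodular function on a set $M$ of $n$ features, where $1\le n\le d$. Its multilinear extension $F_u$ satisfies*

$$\sum_{i\in M}\partial_iF_u((1-\tau)\mathbf 1)\le u(M)-u(\emptyset)\le\sum_{i\in M}\partial_iF_u(\tau\mathbf 1).$$

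*Proof.* The case $n=1$ is immediate, so let $n\ge2$. Let $b_k$ be the expected gain at step $k+1$ of a uniformly random ordering of $M$. Supermodularity gives $b_0\le\dots\le b_{n-1}$. With $p_k(t)=\binom{n-1}{k}t^k(1-t)^{n-1-k}$,

$$\sum_{i\in M}\partial_iF_u(t\mathbf 1)-\big(u(M)-u(\emptyset)\big)=n\sum_{k=0}^{n-1}\Big(p_k(t)-\frac1n\Big)b_k.$$

The sequence $n^{-1/(n-1)}$ increases with $n$, so $p_{n-1}(\tau)=\tau^{n-1}\ge1/n$. Binomial probabilities are unimodal. Hence $\{k:p_k(\tau)\ge1/n\}=\{k_0,\dots,n-1\}$ for some $k_0$, and

$$\sum_k\Big(p_k(\tau)-\frac1n\Big)b_k=\sum_k\Big(p_k(\tau)-\frac1n\Big)(b_k-b_{k_0})\ge0.$$

This proves the second inequality. For the first, use $p_k(1-\tau)=p_{n-1-k}(\tau)$ and apply the same argument to the nondecreasing sequence $-b_{n-1-k}$. ∎

The next lemma includes a perturbation $Q$ for use in Theorem 4.

**Lemma 2.** *Let $v$ be convex, let $Q$ be continuously differentiable, and let $x$ maximize $L-F-Q$ over $B$. Then some $y\in C(v)$ satisfies $\|\psi^x-y\|_1\le2\|\nabla Q(x)\|_1$.*

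*Proof.* Put $\gamma=\nabla Q(x)$. For $z\in B$, compare $x$ with $x+\epsilon(z-x)$, use concavity of $L$, and let $\epsilon\downarrow0$. This shows that $x$ maximizes

$$z\mapsto L(z)-\langle\psi^x+\gamma,z\rangle=\min_{y\in C(v)}\langle y-\psi^x-\gamma,z\rangle$$

over $B$. By the minimax theorem, there is $y\in C(v)$ such that $\langle y,x\rangle=L(x)$ and $x$ maximizes $\langle r,\cdot\rangle$ over $B$, where $r=y-\psi^x-\gamma$.

Let $O=\{i:x_i=\tau\}$ and $Z=\{i:x_i=1-\tau\}$. These sets are disjoint because $\tau>1/2$. We have $r_i\ge0$ on $O$, $r_i\le0$ on $Z$, and $r_i=0$ elsewhere. The equality case of Equation 9 gives

$$y(O)=v(O),\qquad y(Z)=v(N)-v(N\setminus Z).$$

By convexity of the game, each $\partial_iF$ is nondecreasing in every coordinate. Lower the coordinates outside $O$ to 0 and apply Lemma 1 to the restriction of $v$ to $O$:

$$\psi^x(O)\ge\sum_{i\in O}\partial_iF(\tau\mathbf 1_O)\ge v(O)=y(O).$$

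Similarly, raise the coordinates outside $Z$ to 1 and apply Lemma 1 to $R\mapsto v(R\cup(N\setminus Z))$ on $Z$:

$$\psi^x(Z)\le\sum_{i\in Z}\partial_iF\big((1-\tau)\mathbf 1_Z+\mathbf 1_{N\setminus Z}\big)\le v(N)-v(N\setminus Z)=y(Z).$$

Both conclusions are trivial when the corresponding set is empty. Therefore

$$\|r\|_1=r(O)-r(Z)\le-\gamma(O)+\gamma(Z)\le\|\gamma\|_1,$$

and $\|y-\psi^x\|_1\le2\|\gamma\|_1$. ∎

**Core membership.** Take $Q=0$ in Lemma 2.

**Faithfulness.** We localize an argument of Feige et al. (2017, Proposition 2.12). Let $y\in C(v)$ and let $b$ attain $E_S^*$. For $R\subseteq S$, both $v(R)$ and $v(N)-v(N\setminus R)$ are within $E_S^*$ of $b(R)$. By Equation 2, so is $y(R)$. Splitting $S$ by the sign of $y_i-b_i$ gives $\|y-b\|_S\le2E_S^*$. Equation 8 now gives $E_S(y)\le3E_S^*$.

**Endpoints.** For the convex game $v(T)=\mathbb 1[T=N]$, efficiency requires

$$1=\sum_i\prod_{j\ne i}w_j\le d\,(\max_jw_j)^{d-1},$$

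so $\max_jw_j\ge\tau$. For the convex game $v(T)=\max\{|T|-1,0\}$, efficiency requires $\sum_i\prod_{j\ne i}(1-w_j)=1$, so $\min_jw_j\le1-\tau$. ∎

### A.2 PROOF FOR THEOREM 2

**Lemma 3.** *In any game, every minimizer $a$ of $E_N$ is 3-faithful.*

*Proof.* Fix $S$ and let $b$ attain $E_S^*$. Since $E_S$ depends only on coordinates in $S$, we may take $b=a$ outside $S$. Put $r(T)=v(T)-b(T)$ and $c=b-a$.

Let $T^+$ maximize $r$ and let $T^-$ minimize it, so that $E_N(b)=r(T^+)-r(T^-)$. Replace $T^+\cap S$ by $\{i:c_i>0\}$ and $T^-\cap S$ by $\{i:c_i<0\}$. Each replacement changes $r$ by at most $E_S^*$. Evaluating $v(T)-a(T)=r(T)+c(T)$ at the two new sets gives

$$E_N(a)\ge E_N(b)-2E_S^*+\|c\|_S.$$

Since $E_N(a)\le E_N(b)$, we have $\|c\|_S\le2E_S^*$. Equation 8 completes the proof. ∎

Fix such an $a$. Put $R(w)=F(w)-\langle a,w\rangle$, $\rho(S)=E_S(a)$, and $\rho_i=\rho(\{i\})$. Then $\rho_i\le\rho(S)$ for $i\in S$. Moreover,

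$$|\partial_iR|\le\rho_i,\qquad |R(w)-R(w')|\le\rho(S)\ \text{ if }w=w'\text{ outside }S.\tag{10}$$

The second inequality follows by coupling $T\sim w$ and $T'\sim w'$ to agree outside $S$.

**The penalty.** Let

$$\lambda(s)=2\min\{\ln(d+1),(2+\ln s)^2\},\qquad h(x)=\min_{s\in\{1,\dots,d\}}\lambda(s)\Big(x+\frac1s\Big).$$

The function $h$ is positive and Lipschitz on $[0,\infty)$. Hence $g'=h(g)$ with $g(0)=0$ has an increasing, continuously differentiable solution on $[0,\infty)$. We claim that $g(1)\ge1$.

For $0<x\le1$, define $h_1(x)=(x+1/d)\ln(d+1)$ and $h_2(x)=x\ln^2(e/x)$. For every $s\ge1$,

$$(2+\ln s)^2(x+1/s)\ge h_2(x).$$

If $x\ge1/(es)$, this holds because $\ln(e/x)\le2+\ln s$. If $x<1/(es)$, it holds because $h_2$ increases on $(0,1/e]$, which gives $h_2(x)\le(2+\ln s)^2/(es)$.

Thus $h\ge2\min\{h_1,h_2\}$. Both $1/h_1$ and $1/h_2$ have integral 1 over $(0,1]$, so $\int_0^1dx/h(x)\le1$. This integral is the time at which $g$ reaches 1, which proves the claim.

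**The probabilities.** Write $t_i=4|w_i-\frac12|$, and let $w$ maximize

$$R(w)-\sum_{i\in N}\rho_i\,g(t_i)$$

over $[1/4,3/4]^d$. Compare $w$ with the point obtained by resetting its coordinates in $S$ to $1/2$. Optimality and Equation 10 give

$$\sum_{i\in S}\rho_i\,g(t_i)\le\rho(S)\quad\text{for every }S\subseteq N.\tag{11}$$

Resetting only coordinate $i$ changes $R$ by at most $\rho_i/4$. If $\rho_i>0$, it follows that $g(t_i)\le1/4<g(1)$, so $w_i$ is interior and can move in either direction. A move of size $\epsilon$ raises the penalty by at most $4\rho_ig'(t_i)\epsilon+o(\epsilon)$. Therefore

$$|\psi_i^w-a_i|=|\partial_iR(w)|\le4\rho_i\,g'(t_i).$$

By Equation 10, this also holds when $\rho_i=0$.

Now fix $S$ with $|S|=s\ge1$. Using $g'\le\lambda(s)(g+1/s)$ and Equation 11,

$$\|\psi^w-a\|_S\le4\lambda(s)\Big(\sum_{i\in S}\rho_i\,g(t_i)+\frac1s\sum_{i\in S}\rho_i\Big)\le8\lambda(s)\rho(S).$$

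Equation 8 and Lemma 3 give

$$E_S(\psi^w)\le(1+8\lambda(s))\rho(S)\le(3+24\lambda(s))E_S^*,$$

which is Equation 5. ∎

### A.3 PROOF FOR THEOREM 3

Put $\rho(S)=E_S(0)$ and $\rho_i=\rho(\{i\})$. By monotonicity, $\rho(S)$ is the maximum in Equation 6. Equation 10 holds with $R=F$.

Let $\lambda=\ln(d+1)$ and $g(t)=(e^{\lambda t}-1)/d$. Then $g(0)=0$, $g(1)=1$, and $g'=\lambda(g+1/d)$. Let $\sigma(x)=1/(1+e^{-x})$ and $p=1/(4d)$, and set

$$\theta_0=\sigma^{-1}(p)-1,\qquad\theta_1=\sigma^{-1}(1-p),\qquad\kappa=\frac{F((1-p)\mathbf 1)-F(p\mathbf 1)}{\theta_1-\theta_0}.$$

A union bound gives $F(p\mathbf 1)\le v(N)/4$ and $F((1-p)\mathbf 1)\ge3v(N)/4$. Also $\theta_1-\theta_0\le3\ln(4d)$. Hence $\kappa\ge v(N)/(6\ln(4d))$.

For $(\theta,t)\in[\theta_0,\theta_1]\times[0,1]^d$, put $w_i=\sigma(\theta+t_i)$ and maximize

$$J(\theta,t)=F(w)-\sum_i\rho_i\,g(t_i)-\kappa\theta.$$

By monotonicity, $J(\theta_0,t)\le F(p\mathbf 1)-\kappa\theta_0=J(\theta_1,0)$. We can therefore choose a maximizer with $\theta>\theta_0$. At this point $\partial_\theta J\ge0$. With $q_i=w_i(1-w_i)$, this says

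$$\sum_{i\in N}q_i\psi_i^w\ge\kappa>0.\tag{12}$$

Resetting $t_i$ to 0 on $S$ gives Equation 11 again. Resetting a single coordinate changes $w_i$ by at most $1/4$, so $t_i<1$ whenever $\rho_i>0$. For those coordinates, $\partial_{t_i}J\le0$ gives $q_i\psi_i^w\le\rho_ig'(t_i)$. The same bound is immediate if $\rho_i=0$. Summing over $S$,

$$\sum_{i\in S}q_i\psi_i^w\le\lambda\sum_{i\in S}\rho_i\Big(g(t_i)+\frac1d\Big)\le2\lambda\rho(S).\tag{13}$$

We have $q_i=\sigma'(\theta+t_i)$ and $|(\ln\sigma')'|\le1$, so $q_i\le e\,q_j$ for all $i,j$. Since $\psi^w\ge0$, Equations 12 and 13 imply

$$\hat\psi^w(S)\le v(N)\,\frac{2e\lambda\rho(S)}{\kappa}\le12e\ln(d+1)\ln(4d)\,\rho(S)\le33\ln^2(4d)\,\rho(S).$$

If $v$ is subadditive, then $v(T\cup S)-v(T\setminus S)\le v(S)$, with equality at $T=\emptyset$. Thus $\rho(S)=v(S)$. ∎

### A.4 PROOF FOR THEOREM 4

Let $\varphi=F-L$. Every $y\in C(v)$ satisfies $F(w)\le\langle y,w\rangle$. Hence $0\le F\le L\le1$ and $\varphi\in[-1,0]$.

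All second derivatives of $F$ lie in $[0,1]$, so $\nabla F$ is $d$-Lipschitz in the Euclidean norm. The vector $G=\Delta v(T)-\mu$ satisfies $\|G\|_2^2\le d$ and $\mathbb EG=\psi^w-\mu$. By Equation 9, $L(x)\le\langle\mu,x\rangle$, with equality at $x=w$. Consequently, for $x\in B$,

$$\varphi(x)\ge\varphi(w)+\langle\mathbb EG,x-w\rangle-\frac d2\|x-w\|_2^2.\tag{14}$$

For $w\in B$, define

$$\Phi(w)=\min_{x\in B}\big\{\varphi(x)+d\|x-w\|_2^2\big\}\in[-1,0].$$

Let $\tilde w$ attain this minimum, and put $\delta(w)=\|\tilde w-w\|_2$. Since $\varphi(\tilde w)+d\delta(w)^2\le\varphi(w)$, Equation 14 gives $\langle\mathbb EG,\tilde w-w\rangle\le-d\delta(w)^2/2$.

Projection does not increase the distance to $\tilde w$. Conditionally on $w$, the next iterate $w^+$ therefore satisfies

$$\mathbb E\,\Phi(w^+)\le\varphi(\tilde w)+d\,\mathbb E\|\tilde w-w+\eta G\|_2^2\le\Phi(w)-d^2\eta\,\delta(w)^2+d^2\eta^2.$$

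Summing over the $K$ iterations gives

$$\mathbb E\,\delta(\bar w)^2\le\frac1{d^2\eta K}+\eta=\frac2{d\sqrt K}.$$

Lemma 2 with $Q(x)=d\|x-w\|_2^2$ puts $\psi^{\tilde w}$ within $\ell_1$ distance $4d^{3/2}\delta(w)$ of the core. Also $\|\psi^w-\psi^{\tilde w}\|_1\le d^{3/2}\delta(w)$. The expected distance of $\psi^{\bar w}$ from the core is thus at most

$$5d^{3/2}\,\mathbb E\,\delta(\bar w)\le5\sqrt2\,d\,K^{-1/4}\le8d\,K^{-1/4}.$$

Each iteration uses at most $2d+1$ evaluations of $v$. ∎

### A.5 PROOF FOR THEOREM 5

**A covering game.** Let $m=\lfloor\frac12\log_2d\rfloor$, $U=\mathbb F_2^m\setminus\{0\}$, and $n=|U|=2^m-1$. For $\beta\in U$, put $H_\beta=\{u\in U:\beta\cdot u=1\}$. Let $c(X)$ be the least number of these sets needed to cover $X\subseteq U$.

Fewer than $m$ linear forms have a common nonzero root, while the $m$ coordinate forms do not. Hence $c(U)=m$. If $X\triangle X'\subseteq H_\beta$, then $|c(X)-c(X')|\le1$.

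Each $u$ belongs to $2^{m-1}>n/2$ of the sets $H_\beta$. Every efficient vector for $c$ therefore gives some $H_\beta$ at least $m/2$, although $c(H_\beta)=1$. This is the known obstruction quoted after Theorem 3. To cover shared distributions, we need a game whose marginal contributions have a large sum at every coalition.

**A smooth extension.** For $x\in[0,\infty)^U$, let

$$f_0(x)=\int_0^\infty c(\{u:x_u>t\})\,dt.$$

For $s\ge0$, the properties of $c$ give:

1. $f_0(x+s\mathbf 1)=f_0(x)+ms$.
2. $0\le f_0(x+se_u)-f_0(x)\le s$.
3. If $x,x'\in[0,2]^U$ agree outside $H_\beta$, then $|f_0(x)-f_0(x')|\le2$.

Let $f(x)=\mathbb Ef_0(x+\xi)$, where $\xi$ is uniform on $[0,1]^U$. Writing $\xi^u$ for $\xi$ with coordinate $u$ set to zero,

$$\partial_uf(x)=\mathbb E\big[f_0(x+\xi^u+e_u)-f_0(x+\xi^u)\big].$$

Thus $f$ is continuously differentiable. By property 2, $\partial_uf$ is 1-Lipschitz in $x_u$. By property 1, $\sum_u\partial_uf(x)=m$ everywhere.

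**The game.** Take the $n^2\le d$ features $N_0=U\times\{1,\dots,n\}$, together with $d-n^2$ features that have no effect. Let $x(T)_u$ be the fraction of the block $\{u\}\times\{1,\dots,n\}$ contained in $T$. Define the monotone game $v(T)=f(x(T))-f(0)$.

For a feature $j$ in block $u$, the marginal contribution $\Delta_jv(T)$ is the integral of $\partial_uf$ along a segment parallel to $e_u$, of length $1/n$, with one endpoint at $x(T)$. Therefore $\Delta_jv(T)\ge\partial_uf(x(T))/n-1/n^2$. Summing over $N_0$,

$$\sum_{j\in N_0}\Delta_jv(T)\ge m-1\quad\text{for every }T.\tag{15}$$

If $y$ has a shared distribution, Equation 15 gives $y(N_0)\ge m-1$. If $y$ is efficient and $\Gamma$-faithful, then it vanishes outside $N_0$, because those features have $E_{\{j\}}(y)=|y_j|$ and $E^*_{\{j\}}=0$. In that case $y(N_0)=v(N)=m$.

In both cases, averaging over $\beta$ gives a group $S=H_\beta\times\{1,\dots,n\}$ with $y(S)\ge(m-1)/2$. Property 3 gives $E_S^*\le E_S(0)\le2$ and $v(S)\le2$. Hence

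$$2\Gamma\ge E_S(y)\ge y(S)-v(S)\ge\frac{m-5}2.$$

The theorem follows from $m\ge\frac12\log_2d-1$. ∎

### A.6 PROOF FOR THEOREM 6

Write $d=2n+1$, and partition $N$ into $A$ and $A'$ with $|A|=n+1$ and $|A'|=n$. Put $D(T)=|T\cap A|-|T\cap A'|$ and

$$v(T)=|T\cap A'|+\min\{2,\max\{D(T),0\}\}.$$

Every marginal contribution is 0 or 1, so $v$ is monotone. The function $x\mapsto\min\{2,\max\{x,0\}\}$ is subadditive. Hence $v$ is subadditive on disjoint sets, and then on all sets by monotonicity. We have $v(A)=2$, $v(N)=n+1$, and $E_A^*\le E_A(0)\le2$.

For $i\in A$ and $T\subseteq N\setminus i$, we have $\Delta_iv(T)=1$ exactly when $|T\cap A|=\lceil|T|/2\rceil$. If $T$ is a uniform $k$-subset of $N\setminus i$, then $|T\cap A|$ is hypergeometric. Its distribution is unimodal and symmetric about $k/2$, with variance at most $d/4$. Chebyshev's inequality places mass at least $3/4$ on at most $3\sqrt d$ integers. The mode $\lceil k/2\rceil$ therefore has probability at least $1/(4\sqrt d)$.

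This holds for every $k$, so every size-based $\phi$ has $\phi(A)\ge\sqrt d/8$. Also $\phi(N)\le d\le2v(N)$. Consequently,

$$\hat\phi(A)\ge\frac{\sqrt d}{16}=\frac{\sqrt d}{32}\,v(A),\qquad E_A(\phi)\ge\frac{\sqrt d}8-2.$$

Together with $E_A^*\le2$, these prove both lower bounds.

For the upper bound, take any game and any group $S$, and let $b$ attain $E_S^*$. Fix $T\setminus S$ and choose $T\cap S$ uniformly. The function $v(T)-b(T)$ has range at most $E_S^*$, so its variance is at most $(E_S^*)^2/4$. Its Banzhaf values on $S$ are twice its degree-one Fourier coefficients. By Bessel's inequality, they have Euclidean norm at most $E_S^*$.

Averaging over uniform $T\setminus S$ and applying the Cauchy–Schwarz inequality gives $\|\psi^{w}-b\|_S\le\sqrt{|S|}\,E_S^*$ at $w=\frac12\mathbf 1$. Equation 8 shows that the ordinary Banzhaf value is $(1+\sqrt d)$-faithful. ∎
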